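# Optimal High-frequency Estimation of the Graph Ornstein-Uhlenbeck Process with Heterogeneous Lévy Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a mean-reverting Graph Ornstein-Uhlenbeck (GrOU) process on a fixed graph, observed on an equidistant grid with mesh $\Delta\to0$ up to a horizon $T\ge1$. The Lévy noise has finite variance and power-law activity. It may be pure-jump, asymmetric, degenerate and of different activity at different nodes, provided that its active part reaches the whole state space through the drift. We find the local minimax rate for every linear functional of the drift, in every linear parametrisation. It has the form $T^{-1/2}\Delta^{\gamma-1/2}$. For node-wise noise and generic weights, the exponent $\gamma$ of an edge solves an evacuation problem on the graph and is computable by maximum flows. One estimator attains all these rates without knowing the noise. When $T\to\infty$, a one-step version attains the exact efficiency bound, with no condition linking $T$ and $\Delta$. As an example, take a star with a Brownian hub, $n$ compound Poisson leaves and generic weights. Knowing the graph reduces the optimal error for the momentum of a leaf from $T^{-1/2}\Delta$ to $T^{-1/2}\Delta^{n}$.

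## 1. Introduction

The Graph Ornstein-Uhlenbeck (GrOU) process [4] models mean-reverting quantities, such as the power generated at the nodes of an electricity grid, which interact along the edges of a graph. Courgeau and Veraart [3] estimate its drift from high-frequency data by the jump-filtering method of Mai [19]. They obtain the rate $T^{-1/2}$ when the noise has a non-degenerate Brownian part, the small jumps are suitably restricted and $T\Delta^{1/2}\to0$. They then examine by simulation how the accuracy depends on the type of noise and on the graph topology.

A non-degenerate Brownian part hides this dependence, because it forces the rate $T^{-1/2}$ on every parameter of every graph. It also excludes natural models. The generalised hyperbolic motion fitted to wind data in [3] has no Brownian part, and many nodes of a physical network receive only occasional shocks, or none.

In this article, we determine how the noise and the topology jointly govern the best possible accuracy. Let node $l$ have activity index $\alpha_l\in[0,2]$. Put one walker on each node of a set $U$. At each step a walker may wait or cross an edge, and two walkers may never share a node. A walker who leaves the graph from node $l$ at step $m$ is safe at time $m+1/\alpha_l$. Let $\mathrm{ev}_r(U)$ be the largest number of walkers who can be safe by time $r$, and let $U_j$ be the set of nodes other than $j$ and its neighbours. Under Assumptions 1–4 below and for generic weights, the local minimax error for the effect of node $j$ on node $i$ is of exact order

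$$
T^{-1/2}\Delta^{\gamma_{ij}-1/2},\qquad \gamma_{ij}=\min\{r:\ \mathrm{ev}_r(U_j\cup\{i\})>\mathrm{ev}_r(U_j)\}.
$$

If the graph is unknown, $U_j$ is replaced by the empty set, and the exponent becomes a shortest-path distance. Congestion in the evacuation problem therefore measures the statistical value of knowing the graph. Our estimators use neither the indices nor the law of the noise.

Jump filtering in the presence of a Brownian part is developed further in [10, 18]. Dexheimer and Jeszka [5] allow multivariate pure-jump noise, with a stochastic error of order $T^{-1/2}$ in fixed dimension. For scalar, locally $\alpha$-stable noise, the faster rate corresponding to $\gamma=1/\alpha$ is known [2, 20, 21]. For hypoelliptic diffusions whose coordinates are split into known layers, the exponents $3/2$ and $5/2$ appear in [6, 11, 15], and likelihood expansions are studied in [8]. Here the layers are unknown subspaces which depend on the parameter being estimated, they can have any depth, and noises of different activity compete within them.

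The one-step construction follows Bickel [1] and Kreiss [16], and the rescaling is a weighted form of the small-time scaling of controllability Gramians [24]. Disjoint routes in a time-expanded graph are known to give the generic dimension of the whole controllable subspace [23], and bounds for its coordinate projections [22]. We need an equality for projections with node-dependent deadlines. We prove it by using the momentum term which every GrOU node carries.

In Section 2, we introduce the model and the estimators. Section 3 gives the optimal rates and the efficiency theorem. Section 4 expresses the rates in terms of the graph, and Section 5 concludes. The proofs are in Appendices A–D.

## 2. The process and its estimators

### 2.1. Notations

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the Frobenius norm and $e_1,\dots,e_d$ for the standard basis. Constants $c,C>0$ do not depend on the sample size and may change between occurrences. The relation $x\asymp y$ means $cy\le x\le Cy$. The Hellinger distance is given by $d_H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$, and we also apply it to random variables through their laws. A density $f$ has score $\ell_f=-\nabla f/f$, set to zero where $f=0$, and Fisher information $J(f)=\int\ell_f\ell_f^\top f$.

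### 2.2. The process and the driving noise

We consider the $d$-dimensional process

$$
dY_t=-Q(Y_t-\mu)\,dt+dL_t ,
$$

where $L$ is a Lévy process with Gaussian covariance $\Sigma$ and Lévy measure $\nu$. The vector $\mu$ and the law of $L$ are unknown.

**Assumption 1.** The eigenvalues of $Q$ have positive real parts. The variables $L_1$ and $Y_0$ are square integrable, $\mathbb E L_1=0$, and $Y_0$ is independent of $L$.

The centring is no restriction, since a mean can be absorbed into $\mu$. We denote the stationary covariance matrix by $\Gamma$. The activity of the noise in direction $u$ is measured by

$$
\omega(u)=u^\top\Sigma u+\int\min\{1,(u^\top y)^2\}\,\nu(dy).
$$

**Assumption 2.** There are finitely many non-zero vectors $b_l$ and indices $\alpha_l\in(0,2]$ such that, for all $u\in\mathbb R^d$ and all $\tau>0$,

$$
c\sum_l|u^\top b_l|^{\alpha_l}-C\ \le\ \omega(u)\ \le\ C\sum_l|u^\top b_l|^{\alpha_l}+C_\tau(1+|u|)^\tau .
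$$

We put $h_l=1/\alpha_l$.

**Assumption 3.** The vectors $Q^mb_l$, $m\ge0$, span $\mathbb R^d$.

**Remark 2.1.** Assumption 2 is preserved under independent sums. It covers:

- every square-integrable noise with $\Sigma$ positive definite, with $b_l=e_l$ and $\alpha_l=2$;
- Brownian motions with singular covariance;
- non-degenerate normal inverse Gaussian (NIG) motions, with $b_l=e_l$ and $\alpha_l=1$;
- one- or two-sided tempered $\alpha_l$-stable noise in a direction $b_l$;
- an additional pure-jump noise of Blumenthal–Getoor index zero, such as a compound Poisson or gamma process, which is absorbed by the last term.

We call the noise *node-wise* if the $b_l$ can be taken to be $e_l$, with $l$ ranging over a set of *active* nodes. For the other nodes we put $h_l=\infty$. The coordinates of a node-wise noise need not be independent.

### 2.3. Graph parametrisations

The matrix $Q$ is known to lie in a linear space $\mathcal Q$. Let $\mathbf A=(a_{ij})$ be an adjacency matrix, possibly directed, and let $\overline{\mathbf A}$ be its row-normalised version. The main cases are:

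- the $\boldsymbol\psi$-GrOU model $\mathcal Q_{\mathbf A}=\{Q:\ Q_{ij}=0\text{ if }i\ne j\text{ and }a_{ij}=0\}$;
- the $\boldsymbol\theta$-GrOU model $Q=\theta_2I+\theta_1\overline{\mathbf A}$;
- the unknown-graph model $\mathcal Q=\mathbb R^{d\times d}$.

As in [3], diagonal entries are called momentum effects and the other entries network effects.

### 2.4. Discretised estimators

**Assumption 4.** We observe $Y_k:=Y_{k\Delta}$ for $0\le k\le N$, where $\Delta=\Delta_N\to0$ and $T=N\Delta\ge1$.

With $F=e^{-Q\Delta}$, the observations satisfy

$$
Y_{k+1}-\mu=F(Y_k-\mu)+\xi_k ,
$$

where the $\xi_k$ are independent copies of $\xi(Q)=\int_0^\Delta e^{-Qs}dL_s$. We put $X_k=(1,Y_k^\top)^\top$ and

$$
\mathcal Q_N=\{Q'\in\mathcal Q:\ \|Q'\|\le\Delta^{-1/2}\}.
$$

Minimisers are chosen measurably, and an estimator is set to zero if a required inverse does not exist.

**Definition 2.2 (Rate-optimal estimator).**

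1. Let $k_i=\lfloor i/((4d+4)\Delta)\rfloor$ for $1\le i\le2d+1$. Let the $d\times(d+1)$ matrix $\Theta^0$ solve $Y_{k_i+1}=\Theta^0X_{k_i}$ for $i\le d+1$. Let $\widehat B$ be the matrix whose columns are the residuals $Y_{k_i+1}-\Theta^0X_{k_i}$, $d+2\le i\le 2d+1$.
2. Let $n_0=\lceil1/(2\Delta)\rceil$ and $\rho(x)=(1+|x|^2)^{1/2}$. Let $\widetilde\Theta_m$ minimise
$$\sum_{n_0\le k<m}\rho(\widehat B^{-1}Y_{k+1}-\Theta X_k).$$
Let $\widetilde F$ consist of the last $d$ columns of $\widehat B\widetilde\Theta_N$.
3. Let $\widetilde Q_N$ minimise $\|\widehat B^{-1}(\widetilde F-e^{-Q'\Delta})\|$ over $Q'\in\mathcal Q_N$.

The matrix $\widehat B$ only has to give the order of magnitude of the innovations in every direction, and a fixed number of transitions suffices for this. It takes the place of the jump thresholds of [3].

**Definition 2.3 (Efficient estimator).** Let $n=\lceil N/\sqrt T\rceil$ and $w=1/\log(1/\Delta)$. Let $\widehat g$ be the Gaussian kernel density estimate, with bandwidth $w$, of the residuals $\widehat B^{-1}Y_{k+1}-\widetilde\Theta_nX_k$, $n_0\le k<n$. Put

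$$
\widehat\phi=-\frac{\nabla\widehat g}{\widehat g+w},\qquad \widehat\eta_k=\widehat B^{-1}Y_{k+1}-\widetilde\Theta_NX_k .
$$

Write $\mathrm{av}$ for the average over $n\le k<N$, and let $\overline Y$ and $\widehat\Gamma$ be the empirical mean and covariance of $Y_k$ over this range. Define

$$
\widehat J=\mathrm{av}\big[\widehat\phi(\widehat\eta_k)\widehat\phi(\widehat\eta_k)^\top\big],\qquad
\widehat F=\widetilde F+\widehat B\,\widehat J^{-1}\,\mathrm{av}\big[\widehat\phi(\widehat\eta_k)(Y_k-\overline Y)^\top\big]\,\widehat\Gamma^{-1}.
$$

The estimator $\widehat Q_N$ minimises $\|\widehat J^{1/2}\widehat B^{-1}(\widehat F-e^{-Q'\Delta})\widehat\Gamma^{1/2}\|$ over $Q'\in\mathcal Q_N$.

## 3. Asymptotic theory with high-frequency observations

### 3.1. The layers of the noise

Over one sampling interval, noise which enters along $b_l$ and passes $m$ times through the drift has typical size $\Delta^{m+h_l}$. We therefore define the increasing subspaces

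$$
V_r=\mathrm{span}\{Q^mb_l:\ m+h_l\le r\}.
$$

**Definition 3.1.** The *exponent* of a non-zero linear functional $\kappa$ on $\mathcal Q$ is

$$
\gamma(\kappa)=\min\{r:\ \text{some }H\in\mathcal Q\text{ has range in }V_r\text{ and }\kappa(H)\ne0\}.
$$

Choose a basis $x_1,\dots,x_d$ greedily among the vectors $Q^mb_l$, in order of increasing weight $m+h_l$. Denote their weights by $r_1\le\dots\le r_d$. Then $V_r=\mathrm{span}\{x_i:r_i\le r\}$. Put

$$
B=[\Delta^{r_1}x_1,\dots,\Delta^{r_d}x_d],\qquad \|H\|_N=\sqrt N\,\|\Delta B^{-1}H\|.
$$

A sequence $Q_N\in\mathcal Q$ is *local* if $Q_N\to Q$ and $\|Q_N-Q\|_N=O(1)$. We write $P_{Q'}$ for the law of the sample under the drift $Q'$, keeping $\mu$ and the laws of $L$ and $Y_0$ fixed. The lower bounds below thus hold even when these are known.

### 3.2. Optimal rates

**Theorem 3.2.** *Suppose that Assumptions 1–4 hold. Let $\kappa$ be a non-zero linear functional on $\mathcal Q$, and put*

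$$
\varepsilon_N=T^{-1/2}\Delta^{\gamma(\kappa)-1/2}.
$$

*(i) For every local sequence, $\kappa(\widetilde Q_N)-\kappa(Q_N)=O_P(\varepsilon_N)$ under $P_{Q_N}$.*

*(ii) There are $c>0$ and a sequence $Q_N\in\mathcal Q$, which is local if $\varepsilon_N\to0$, such that for large $N$ every estimator $\widehat\kappa$ satisfies*

$$
\max_{Q'\in\{Q,Q_N\}}P_{Q'}\big(|\widehat\kappa-\kappa(Q')|\ge c\,\varepsilon_N\big)\ge\tfrac14 .
$$

*Proof.* See Appendix C.1 for (i) and Appendix B.1 for (ii). ∎

In particular, $\widetilde Q_N$ estimates every functional with $\gamma(\kappa)>1/2$ consistently on a bounded time window.

### 3.3. Efficiency

Let $\mathcal J$ be the Fisher information of the density of $\xi(Q)$, which is finite for large $N$ by Lemma A.2. With $\Phi=\int_0^\Delta e^{-Qs}ds$, define

$$
I_N(H)=N\,\mathrm{tr}\big(\Gamma H^\top\Phi^\top\mathcal J\Phi H\big),\qquad
\sigma_N^2=\sup_{H\in\mathcal Q\setminus\{0\}}\frac{\kappa(H)^2}{I_N(H)} .
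$$

Let $\widehat\sigma_N$ be obtained by replacing $\Gamma$, $\mathcal J$ and $Q$ with $\widehat\Gamma$, $\widehat B^{-\top}\widehat J\widehat B^{-1}$ and $\widehat Q_N$.

**Theorem 3.3.** *Suppose that Assumptions 1–4 hold and that $T\to\infty$. Then $I_N(H)\asymp\|H\|_N^2$ and $\sigma_N\asymp\varepsilon_N$. Let $R_N:\mathbb R^{\dim\mathcal Q}\to\mathcal Q$ be linear with $I_N(R_Nt)=|t|^2$.*

*(i) Under $P_Q$, there are $Z_N\xrightarrow{\mathcal D}\mathcal N(0,I)$ such that, for every bounded sequence $t_N$,*

$$
\log\frac{dP_{Q+R_Nt_N}}{dP_Q}=t_N^\top Z_N-\tfrac12|t_N|^2+o_P(1).
$$

*(ii) Under $P_Q$, we have $R_N^{-1}(\widehat Q_N-Q)=Z_N+o_P(1)$ and $\widehat\sigma_N/\sigma_N\to1$ in probability. Hence, along every local sequence,*

$$
\frac{\kappa(\widehat Q_N)-\kappa(Q_N)}{\widehat\sigma_N}\xrightarrow{\ \mathcal D\ }\mathcal N(0,1).
$$

*Proof.* See Appendices B.2 and C.2. ∎

By (i), the local asymptotic minimax theorem [26, Theorem 3.11.5] applies. For all estimators $\widehat\kappa_N$ and every bounded, continuous, non-decreasing loss $\mathsf l$ on $[0,\infty)$, it gives

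$$
\lim_{K\to\infty}\liminf_{N\to\infty}\sup_{|t|\le K}\mathbb E_{Q+R_Nt}\,\mathsf l\Big(\frac{|\widehat\kappa_N-\kappa(Q+R_Nt)|}{\sigma_N}\Big)\ge\mathbb E\,\mathsf l(|\mathcal N(0,1)|).
$$

By (ii), $\kappa(\widehat Q_N)$ attains this bound. Not knowing the noise therefore costs nothing asymptotically.

**Corollary 3.4.** *Suppose that Assumptions 1 and 4 hold, that $T\to\infty$ and that $\mathcal Q=\mathbb R^{d\times d}$.*

*(i) If $\Sigma$ is positive definite, then*
$$\sqrt T\,\mathrm{vec}(\widehat Q_N-Q)\xrightarrow{\mathcal D}\mathcal N(0,\Gamma^{-1}\otimes\Sigma).$$

*(ii) Let $L$ be a non-degenerate NIG motion, and let $S$ be the scale matrix of the elliptical Cauchy limit of $L_t/t$ as $t\to0$. Then*
$$\sqrt N\,\mathrm{vec}(\widehat Q_N-Q)\xrightarrow{\mathcal D}\mathcal N\Big(0,\frac{d+3}{d+1}\,\Gamma^{-1}\otimes S\Big).$$

*Proof.* Assumptions 2 and 3 hold, with $B=\Delta^{1/2}I$ and $B=\Delta I$ respectively. Since $\mathbb E|\xi(Q)-L_\Delta|^2=O(\Delta^3)$, the variable $B^{-1}\xi(Q)$ converges in law to $\mathcal N(0,\Sigma)$ or to the Cauchy limit. By Lemma A.2, its Fisher information converges to $\Sigma^{-1}$ or $\frac{d+1}{d+3}S^{-1}$. As $\Phi/\Delta\to I$, Theorem 3.3 gives the result. ∎

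For $\mu=0$, part (i) is the limit of [3]. On equidistant grids it now holds with no balance condition and no restriction on the small jumps. Part (ii) concerns the family of noises fitted in [3], and shows that the optimal error there is of order $N^{-1/2}$.

## 4. Impact of the graph topology

In this section the noise is node-wise.

### 4.1. The evacuation formula

**Definition 4.1.** A *route* is a sequence of nodes $(v_0,\dots,v_m)$, $m\ge0$, such that $v_{t+1}=v_t$ or $a_{v_tv_{t+1}}=1$ for each $t<m$. Its *exit time* is $m+h_{v_m}$. Routes are *compatible* if no two are at the same node at the same step. A route occupies no node after its last step. We write $\mathrm{ev}_r(U)$ for the largest number of compatible routes which start in $U$ and have exit times at most $r$.

**Proposition 4.2.** *There is a non-zero polynomial on $\mathcal Q_{\mathbf A}$ such that, for $Q$ outside its zero set, the projection of $V_r$ onto the coordinates in $U$ has dimension $\mathrm{ev}_r(U)$, for all $r$ and $U$.*

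*Proof.* See Appendix D. ∎

We call such $Q$ *generic*. Almost every $\boldsymbol\psi$-GrOU parameter is generic. For generic $Q$, Assumption 3 holds as soon as every node has a route to an active node. Indeed, the walkers can then leave one at a time, in order of their distance to the active nodes.

**Theorem 4.3.** *Suppose that Assumptions 1–4 hold, that the noise is node-wise and that $Q\in\mathcal Q_{\mathbf A}$ is generic. The optimal rate for $Q_{ij}$, in the sense of Theorem 3.2, is $T^{-1/2}\Delta^{\gamma_{ij}-1/2}$, with the following exponents.*

*(i) If the graph is known, so that $\mathcal Q=\mathcal Q_{\mathbf A}$, put $U_j=\{u\ne j:a_{uj}=0\}$. For $i\notin U_j$,*

$$
\gamma_{ij}=\min\{r:\ \mathrm{ev}_r(U_j\cup\{i\})>\mathrm{ev}_r(U_j)\}.
$$

*(ii) If the graph is unknown, so that $\mathcal Q=\mathbb R^{d\times d}$, then*

$$
\gamma_{ij}=\min_l\{\mathrm{dist}(i,l)+h_l\},
$$

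*where $\mathrm{dist}(i,l)$ is the least number of steps of a route from $i$ to $l$.*

*Proof.* The space $\mathcal Q_{\mathbf A}$ constrains each column separately. By Definition 3.1, $\gamma_{ij}$ is therefore the least $r$ for which $V_r$ contains a vector that vanishes on $U_j$ but not at $i$. Such a vector exists exactly when the projection of $V_r$ onto $U_j\cup\{i\}$ has larger dimension than its projection onto $U_j$. Proposition 4.2 gives (i). The same argument with $U_j$ replaced by the empty set gives (ii). ∎

Each $\mathrm{ev}_r(U)$ is the value of a maximum flow with unit vertex capacities in the time-expanded graph. Routes of fewer than $d$ steps suffice (Appendix D.2), so all exponents are computable in polynomial time.

**Remark 4.4.** Suppose that $h_i\le h_l+1$ whenever $a_{il}=1$, as is the case if all indices lie in $[2/3,2]$. Then $V_r=\mathrm{span}\{e_i:h_i\le r\}$ and $\gamma_{ij}=1/\alpha_i$. The topology can thus change the rates only when some node is much quieter than one of its neighbours.

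### 4.2. Examples

**The star.** Let the hub be Brownian, let the $n$ leaves carry compound Poisson noise, and let $Q$ be generic. Consider the momentum $Q_{ii}$ of a leaf. If the graph is unknown, then $\gamma_{ii}=3/2$.

If the graph is known, $U_i$ consists of the other $n-1$ leaves. Walkers pass through the hub one at a time, with exit times $3/2,5/2,\dots$, so $\gamma_{ii}=n+1/2$. The optimal errors are

$$
T^{-1/2}\Delta\quad\text{(unknown graph)},\qquad T^{-1/2}\Delta^{n}\quad\text{(known graph)}.
$$

The exponent is unbounded over graphs of diameter two, so no formula based only on the distances from $i$ to the active nodes could describe it.

**The polymer and the complete graph.** Consider the $\boldsymbol\theta$-GrOU model with $\theta_1\ne0$ and $d\ge3$. It need not be generic, so we use Definition 3.1 directly. The spaces $V_r$ can be computed with $\overline{\mathbf A}$ in place of $Q$. Let node 1 be Brownian, and let all other nodes have index $1/h$.

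On the path $1-2-\dots-d$, every non-zero element of $\mathcal Q$ has a non-zero last row. The space $V_r$ is orthogonal to $e_d$ until $r=\min(h,d-1/2)$, when it becomes $\mathbb R^d$.

On the complete graph, a non-zero element of $\mathcal Q$ has range $\mathrm{span}(\mathbf 1)$, $\mathbf 1^\perp$ or $\mathbb R^d$, where $\mathbf 1$ is the all-ones vector. The first range belongs to $I+(d-1)\overline{\mathbf A}$. We have $V_r\subseteq\mathrm{span}(e_1)$ until $r=\min(h,3/2)$, when $V_r$ contains $\mathbf 1$. Consequently,

$$
\gamma(\theta_1)=\gamma(\theta_2)=\begin{cases}\min(h,\,d-1/2)&\text{on the path},\\ \min(h,\,3/2)&\text{on the complete graph}.\end{cases}
$$

**Remark 4.5 (Graph selection).** If $T\to\infty$, thresholding the unknown-graph estimator $\widetilde Q_N$ at $T^{-1/4}$ recovers the support of a fixed $Q$ with probability tending to one. Refitting on that support gives a pointwise oracle property, like that of the Adaptive Lasso in [3]. Theorem 3.2(ii) shows that a gain in rate obtained in this way cannot hold along all local sequences of the unknown-graph model.

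## 5. Conclusion

We have found the local minimax rate of every linear drift functional of a GrOU process with heterogeneous, possibly degenerate Lévy noise. The rates are attained without knowledge of the noise, and so is the optimal constant when the horizon grows. For node-wise noise and generic weights, they are given by shortest paths when the graph is unknown and by an evacuation problem when it is known.

The results require a fixed dimension, finite variance and an equidistant grid. The last restriction is absent from [3]. We use it to absorb the unknown location of the innovations into a single intercept. Non-uniform grids, growing graphs and the finite-sample behaviour of the estimators are not treated here.

## Appendix A. Technical results

Throughout the appendices $N$ is large. We use Lenglart's inequality in the following form: a martingale whose predictable variation is $O_P(a_N^2)$, or $o_P(a_N^2)$, is itself $O_P(a_N)$, or $o_P(a_N)$. We put

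$$
\mathcal B_N=\{Q':\|\Delta B^{-1}(Q'-Q)\|\le1\},\qquad M(Q')=\Delta B^{-1}Q'B,\qquad\beta_l=\Delta^{h_l}B^{-1}b_l .
$$

Every local sequence eventually lies in $\mathcal B_N$.

### A.1. The scale matrix

**Lemma A.1.**

*(i) We have $\|B\|\le C\Delta^{1/2}$ and $\|B^{-1}\|\le C\Delta^{-r_d}$. Hence $\|H\|\le CT^{-1/2}\|H\|_N$, and $\|Q'\|\le C\Delta^{-1/2}$ on $\mathcal B_N$.*

*(ii) There are limits $\beta_l\to\beta_l^0$ and $M(Q')\to M_0$, the latter uniformly over $\mathcal B_N$. The vectors $M_0^m\beta_l^0$ span $\mathbb R^d$.*

*(iii) We have $\sup_{H\in\mathcal Q\setminus\{0\}}|\kappa(H)|/\|H\|_N\asymp\varepsilon_N$.*

*(iv) Let $Q'\in\mathcal B_N$ and $\|Q'+H\|\le C\Delta^{-1/2}$. Uniformly in $t\in[0,1]$,*

$$
B^{-1}\big(e^{-(Q'+H)\Delta t}-e^{-Q'\Delta t}\big)=-\Big(\int_0^te^{-M(Q')s}ds\Big)\Delta B^{-1}H+O\big(\Delta^{1/2}\|\Delta B^{-1}H\|\big).
$$

*The integral is bounded, and for $t=1$ so is its inverse.*

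*Proof.* Part (i) follows from $r_1\ge1/2$.

For (ii), note that $Qx_j\in V_{r_j+1}$ and $b_l\in V_{h_l}$. Each entry of $M(Q)$ and $\beta_l$ is therefore a constant times a non-negative power of $\Delta$, and converges. If $x_i=Q^mb_l$ with $r_i=m+h_l$, then $M(Q)^m\beta_l=e_i$, and this identity passes to the limit. Finally, $\|M(Q')-M(Q)\|\le\|B\|\to0$ on $\mathcal B_N$.

For (iii), write $\gamma=\gamma(\kappa)$. A fixed $H$ with range in $V_\gamma$ satisfies $\|B^{-1}H\|\le C\Delta^{-\gamma}$, which gives the lower bound. Let $\pi$ extract the coordinates in the basis $(x_i)$ with $r_i\ge\gamma$. By the minimality of $\gamma$, the functional $\kappa$ vanishes on $\{H\in\mathcal Q:\pi H=0\}$. Hence

$$
|\kappa(H)|\le C\|\pi H\|\le C\Delta^\gamma\|B^{-1}H\|=C\varepsilon_N\|H\|_N .
$$

For (iv), Duhamel's formula writes the left-hand side as

$$
-\int_0^te^{-M(Q')s}\,\Delta B^{-1}H\,e^{-(Q'+H)\Delta(t-s)}\,ds .
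$$

The last factor is $I+O(\Delta^{1/2})$. The bounded matrix $\int_0^1e^{-M(Q')s}ds$ is similar to $\int_0^1e^{-\Delta Q's}ds$. Its determinant thus tends to one, and its inverse is bounded. ∎

### A.2. The innovations

**Lemma A.2.** *Let $Q_N\in\mathcal B_N$. There are vectors $a_N$ such that $\zeta=B^{-1}\xi(Q_N)-a_N$ has a smooth density $f_N$, whose derivatives of each order are bounded uniformly in $N$. Every subsequence has a further subsequence along which, for some probability density $f$,*

$$
f_N\to f\ \text{ uniformly with all derivatives},\qquad \sqrt{f_N}\to\sqrt f\ \text{ in the Sobolev space }H^1(\mathbb R^d).
$$

*Proof.* **Step 1: activity after rescaling.** The variable $B^{-1}\xi(Q_N)$ is infinitely divisible. Let $\Sigma_N$ and $\nu_N$ be its Gaussian covariance and Lévy measure. Its activity function is

$$
\omega_N(v)=\int_0^\Delta\omega(e^{-Q_N^\top s}B^{-\top}v)\,ds .
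$$

Put $\alpha=\min_l\alpha_l$ and

$$
\chi_N(v)=\sum_l\int_0^1|v^\top e^{-M(Q_N)t}\beta_l|^{\alpha_l}dt .
$$

Assumption 2 with $\tau=\min\{\alpha,1/(2r_d)\}$, together with Lemma A.1(i), gives

$$
c\chi_N(v)-C\Delta\le\omega_N(v)\le C\chi_N(v)+C\Delta^{1/2}(1+|v|)^\alpha. \tag{A.1}
$$

By Lemma A.1(ii), $\chi_N$ converges uniformly on the unit sphere to a continuous function. This function has no zero, since a zero would be orthogonal to every $M_0^m\beta_l^0$. Also, $\chi_N(\lambda v)\ge\lambda^\alpha\chi_N(v)$ for $\lambda\ge1$. It follows that

$$
\omega_N(v)\asymp\chi_N(v)\ge c|v|^\alpha\quad(|v|\ge1),\qquad \omega_N(v)\le C|v|^\alpha+C\Delta^{1/2}\quad(|v|\le1). \tag{A.2}
$$

**Step 2: Fourier decay and tightness.** We use a standard consequence of lower scaling; compare [12]. By (A.2), there is a fixed $\lambda>1$ with $\omega_N(\lambda v)\ge2\omega_N(v)$ for $|v|\ge1$. Jumps with $|v^\top y|>1$ contribute equally to $\omega_N(\lambda v)$ and $\omega_N(v)$, so

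$$
\omega_N(v)\le\omega_N(\lambda v)-\omega_N(v)\le\lambda^2\Big(v^\top\Sigma_Nv+\int_{|v^\top y|\le1}(v^\top y)^2\nu_N(dy)\Big).
$$

Since $1-\cos x\ge x^2/3$ on $[-1,1]$, the characteristic function has modulus at most $e^{-c|v|^\alpha}$ for $|v|\ge1$.

Evaluating the second bound of (A.2) at multiples of the $e_i$ gives, for $R\ge\sqrt d$,

$$
\mathrm{tr}\,\Sigma_N+\int\min(1,|y|^2)\,\nu_N(dy)\le C,\qquad\nu_N(|y|>R)\le CR^{-\alpha}+C\Delta^{1/2}.
$$

Choose $a_N$ so that $\zeta$ has zero drift for the truncation $\mathbb I\{|y|\le1\}$. Then $f_N=s_N*\pi_N$. Here $\pi_N$ is the compound Poisson law of the jumps larger than one, and these laws are tight. The factor $s_N$ is the density of the remaining centred part.

The characteristic exponent of $s_N$ has gradient $O(|v|)$, bounded higher derivatives, and real part at least $c|v|^\alpha-C$. Hence $(s_N)$ is bounded in the Schwartz space. The laws $f_N$ are therefore tight. Along a weakly convergent subsequence, Fourier inversion gives uniform convergence of all derivatives. Scheffé's lemma gives $\sqrt{f_N}\to\sqrt f$ in $L^2$.

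**Step 3: gradients.** We use a local form of Glaeser's inequality [9]. If $g\ge0$ and its Hessian has norm at most $K$ on the ball of radius $r$ around $x$, then

$$
|\nabla g(x)|^2\le g(x)\big(2K+4g(x)/r^2\big). \tag{A.3}
$$

This follows from $0\le g(x)-t|\nabla g(x)|+Kt^2/2$, on taking $t=\min\{r,(2g(x)/K)^{1/2}\}$.

With $r=1$, it gives

$$
\frac{|\nabla f_N(x)|^2}{f_N(x)}\le C\int(1+|x-y|)^{-d-1}\pi_N(dy).
$$

Thus $|\nabla\sqrt{f_N}|^2$ is uniformly bounded, and its integral outside large balls is uniformly small. It remains to prove convergence almost everywhere, which is clear on $\{f>0\}$.

On $\{f=0\}$ we have $\nabla f=0$, and hence $\nabla^2f=0$ almost everywhere on that set. At such a point, apply (A.3) to $f_N$, let $N\to\infty$, and then let $r\to0$. This gives $\nabla\sqrt{f_N}(x)\to0$, as required. ∎

Write $\ell_N=\ell_{f_N}$ and $J_N=J(f_N)$. The lemma has three consequences.

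- **(a)** Both $J_N$ and $J_N^{-1}$ are bounded. Indeed, the square root of a limit density cannot be constant along a direction.
- **(b)** The variables $|\ell_N(\zeta)|^2$ are uniformly integrable. Along the subsequences above, $|\ell_N|^2f_N$ converges in $L^1$ and $\ell_N\to\ell_f$ on $\{f>0\}$.
- **(c)** By relative compactness in $H^1$, uniformly in $N$,
$$\|\sqrt{f_N}(\cdot-\delta)-\sqrt{f_N}\|_{L^2}\le C|\delta|,\qquad \|\sqrt{f_N}(\cdot-\delta)-\sqrt{f_N}-\tfrac12\delta^\top\ell_N\sqrt{f_N}\|_{L^2}=o(|\delta|),$$
the second as $\delta\to0$.

The sequence $Q_N$ was arbitrary, so the constants are uniform over $\mathcal B_N$.

The law of the innovation depends on $Q$, and in degenerate models it owes its density to $Q$. The next lemma shows that this dependence nevertheless carries negligible information.

**Lemma A.3.** *For $Q'\in\mathcal B_N$,*

$$
d_H^2\big(\xi(Q'),\xi(Q)\big)\le C\Delta\,\|\Delta B^{-1}(Q'-Q)\|^2 .
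$$

*Proof.* Realise $L$ as $L^1+L^2$, where $L^1$ and $L^2$ are independent copies of $(L_{t/2})_{t\ge0}$. These also satisfy Assumptions 1–3. For $i=1,2$, put

$$
A_i=B^{-1}\int_0^\Delta e^{-Qs}dL_s^i,\qquad A_i'=B^{-1}\int_0^\Delta e^{-Q's}dL_s^i .
$$

The Itô isometry and Lemma A.1(iv) give $\mathbb E|A_i-A_i'|^2\le C\Delta\|\Delta B^{-1}(Q'-Q)\|^2$.

Condition on $(A_1,A_1')$ and apply (c) to the density of $A_2$. By the joint convexity of $d_H^2$,

$$
d_H^2(A_1+A_2,\,A_1'+A_2)\le C\,\mathbb E|A_1-A_1'|^2 .
$$

Conditioning on $(A_2,A_2')$ and using the density of $A_1'$ bounds $d_H^2(A_1'+A_2,\,A_1'+A_2')$ in the same way. The triangle inequality concludes the proof. ∎

### A.3. The regressors

**Lemma A.4.** *Let $Q_N\to Q$ and $1/\Delta\le m\le N$. The following hold under $P_{Q_N}$.*

*(i) We have $\sup_k\mathbb E|X_k|^2\le C$ and $\max_{k\le N}|X_k|=O_P(\sqrt T)$. Moreover,*
$$\lim_{R\to\infty}\limsup_N\sup_k\mathbb E\big[|X_k|^2\mathbb I\{|X_k|>R\}\big]=0 .$$

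*(ii) If $m\Delta\to\infty$, the empirical mean and covariance of $(Y_k)_{k<m}$ tend in probability to $\mu$ and $\Gamma$. The matrix $\Gamma$ is positive definite.*

*(iii) The matrices $[X_{k_1},\dots,X_{k_{d+1}}]$ and $m^{-1}\sum_{n_0\le k<m}X_kX_k^\top$ have inverses which are $O_P(1)$.*

*Proof.* Drive the processes with drifts $Q_N$ and $Q$ by the same noise and initial value. By uniform exponential stability, their $L^2$ distance tends to zero uniformly in time. The second process differs from a stationary version by $e^{-Qt}$ times a square-integrable variable. This gives the moment statements in (i). Doob's inequality bounds $\mathbb E\sup_{j\le t\le j+1}|Y_t|^2$ uniformly in $j$ and $N$, which gives the bound on the maximum.

The empirical first and second moments differ from the corresponding time averages by $O(\Delta^{1/2})$ in $L^1$. The stationary version is a moving average of a Lévy process and is therefore ergodic. This gives the limits in (ii).

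For fixed $s>0$, the law of $\int_0^se^{-Qt}dL_t$ has the law of $\xi(Q)$ as a convolution factor. By Lemma A.2 it has a density. Hence $\Gamma$ is positive definite, and the values of $Y$ at $d+1$ distinct positive times are almost surely affinely independent. The first claim of (iii) follows by stochastic continuity.

For the second claim we pass to subsequences. If $m\Delta\to\infty$, we use (ii). If $m\Delta\to T_0<\infty$, the matrix tends to $T_0^{-1}\int_{1/2}^{T_0}X_tX_t^\top dt$, where $X_t=(1,Y_t^\top)^\top$. This limit is almost surely positive definite, by affine independence and right-continuity. ∎

## Appendix B. Proofs of the information bounds

### B.1. Proof of Theorem 3.2(ii)

Choose $H\in\mathcal Q$ with range in $V_{\gamma(\kappa)}$ and $\kappa(H)=1$. Put $Q_N=Q+a\varepsilon_NH$, where $a>0$ is small. Then $\|Q_N-Q\|_N\le Ca$. Since $\varepsilon_N\le1$, the second moments of $Y$ are uniformly bounded under both drifts.

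Let $p$ and $p'$ be the two transition densities. By Lemma A.3, Lemma A.1(iv) and (c),

$$
\mathsf d(y):=d_H^2\big(p(y,\cdot),p'(y,\cdot)\big)\le Ca^2(1+|y|^2)/N .
$$

Put $\Pi_k=\prod_{i<k}(p'/p)^{1/2}(Y_i,Y_{i+1})$. Under $P_Q$, the conditional mean of $\Pi_{k+1}$ given the past is $\Pi_k(1-\mathsf d(Y_k)/2)$. Using $2\Pi_k\le1+\Pi_k^2$, we obtain

$$
d_H^2(P_Q,P_{Q_N})=2(1-\mathbb E_Q\Pi_N)=\sum_{k<N}\mathbb E_Q[\Pi_k\mathsf d(Y_k)]\le\frac12\sum_{k<N}(\mathbb E_Q+\mathbb E_{Q_N})\,\mathsf d(Y_k)\le Ca^2 .
$$

For small $a$, the total variation distance is at most $1/2$. The two error probabilities of any test then sum to at least $1/2$. As $\kappa(Q_N)-\kappa(Q)=a\varepsilon_N$, the claim follows with $c=a/2$. ∎

### B.2. Proof of Theorem 3.3(i)

Here $f_N$, $\ell_N$ and $J_N$ refer to the drift $Q$, and $\zeta_k=B^{-1}\xi_k-a_N$. Thus $J_N=B^\top\mathcal JB$. Put

$$
D(H)=\sqrt N\,B^{-1}\Phi H,\qquad S_N=N^{-1/2}\sum_{k<N}\ell_N(\zeta_k)(Y_k-\mu)^\top .
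$$

Then $I_N(H)=\mathrm{tr}(\Gamma D(H)^\top J_ND(H))$. Since $B^{-1}\Phi=(\int_0^1e^{-M(Q)s}ds)\Delta B^{-1}$, Lemma A.1 and (a) give

$$
I_N(H)\asymp\|D(H)\|^2\asymp\|H\|_N^2,\qquad\sigma_N\asymp\varepsilon_N .
$$

Define $Z_N$ by $t^\top Z_N=-\mathrm{tr}(D(R_Nt)^\top S_N)$. This is a martingale whose predictable variation tends to $|t|^2$, by Lemma A.4(ii). The Lindeberg condition follows from (b) and $\max_k|Y_k|/\sqrt N=O_P(\Delta^{1/2})$. The martingale central limit theorem gives $Z_N\xrightarrow{\mathcal D}\mathcal N(0,I)$.

Let $Q_N=Q+R_Nt_N$. Let $P^\circ$ be the law of the autoregression with coefficient $e^{-Q_N\Delta}$ but with innovations distributed as $\xi(Q)$. The laws $P^\circ$ and $P_{Q_N}$ are images of product measures under the same map. Lemma A.3 therefore gives

$$
d_H^2(P^\circ,P_{Q_N})\le C\Delta\|Q_N-Q\|_N^2\to0 .
$$

Their likelihood ratios with respect to $P_Q$ thus differ by $o(1)$ in $L^1(P_Q)$. The asserted expansion is tight, so it suffices to prove it for $P^\circ$.

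We follow the classical argument for autoregressions [25]. By Lemma A.1(iv), the normalised shifts are

$$
\delta_k=B^{-1}(e^{-Q_N\Delta}-F)(Y_k-\mu)=-N^{-1/2}\big(D(R_Nt_N)+o(1)\big)(Y_k-\mu).
$$

They satisfy $\max_k|\delta_k|=o_P(1)$ and $\sum_k\delta_k^\top J_N\delta_k=|t_N|^2+o_P(1)$. Put

$$
W_k=\big(f_N(\zeta_k-\delta_k)/f_N(\zeta_k)\big)^{1/2}-1,
$$

and let $\mathbb E_k$ denote expectation given the past at time $k\Delta$. By (c),

$$
\sum_k\mathbb E_k\big(W_k-\tfrac12\delta_k^\top\ell_N(\zeta_k)\big)^2=o_P(1),
$$

$$
\sum_k\mathbb E_kW_k=-\tfrac12\sum_k\|\sqrt{f_N}(\cdot-\delta_k)-\sqrt{f_N}\|_{L^2}^2=-\tfrac18|t_N|^2+o_P(1).
$$

Together with the Lindeberg condition, these give $\max_k|W_k|=o_P(1)$ and

$$
\sum_kW_k=\tfrac12t_N^\top Z_N-\tfrac18|t_N|^2+o_P(1),\qquad\sum_kW_k^2=\tfrac14|t_N|^2+o_P(1).
$$

Expanding $\log(dP^\circ/dP_Q)=2\sum_k\log(1+W_k)$ to second order proves the claim. ∎

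## Appendix C. Proofs for the estimators

### C.1. Proof of Theorem 3.2(i)

We work under $P_{Q_N}$ and write $F=e^{-Q_N\Delta}$. By Lemma A.2,

$$
Y_{k+1}=\Theta^\dagger X_k+B\zeta_k ,
$$

where $\Theta^\dagger$ is deterministic with last $d$ columns $F$, and the $\zeta_k$ are independent with density $f_N$.

**Step 1: the scale.** By Lemma A.4(iii),

$$
B^{-1}(\Theta^0-\Theta^\dagger)=[\zeta_{k_1},\dots,\zeta_{k_{d+1}}]\,[X_{k_1},\dots,X_{k_{d+1}}]^{-1}=O_P(1).
$$

The columns of $B^{-1}\widehat B$ are $\zeta_{k_i}-B^{-1}(\Theta^0-\Theta^\dagger)X_{k_i}$, for $i\ge d+2$. They are therefore tight.

Given the past at time $k_i\Delta$, such a column is a translate of $\zeta_{k_i}$, and the earlier columns are fixed. The densities $f_N$ are tight and uniformly bounded. The mass which they give to a slab thus tends to zero with its width, uniformly in $N$ and in the slab. Hence the distance from each column to the span of the earlier ones is bounded away from zero in probability, and so is $|\det(B^{-1}\widehat B)|$.

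With $G=\widehat B^{-1}B$, we conclude that $G$ and $G^{-1}$ are $O_P(1)$. The matrix $G$ is known at time $n_0\Delta$. From now on we may therefore restrict to an event, known at that time, on which $\|G\|+\|G^{-1}\|\le C$.

**Step 2: the regression.** Given $G$, let $a$ minimise $\int\rho(Gx-a)f_N(x)\,dx$. Choose $R$ such that $|G\zeta|\le R$ has conditional probability at least $3/4$. The value at $a$ then exceeds the value at zero by at least

$$
\tfrac34(|a|-2R-1)-\tfrac14|a| .
$$

Hence the minimiser is bounded. Put $\eta_k=G\zeta_k-a$. For $k\ge n_0$,

$$
\widehat B^{-1}Y_{k+1}=\Theta_*X_k+\eta_k,\qquad\mathbb E_k\nabla\rho(\eta_k)=0,
$$

where the last $d$ columns of $\Theta_*$ are $\widehat B^{-1}F$.

Let $1/\Delta\le m\le N$. The gradient at $\Theta_*$ of the criterion in Definition 2.2 is $-\sum_k\nabla\rho(\eta_k)X_k^\top$. This is a martingale and is $O_P(\sqrt m)$.

We have $\nabla^2\rho(x)\ge(1+|x|^2)^{-3/2}I$. On the ball $\|\Theta-\Theta_*\|\le1$, the second derivative of the criterion in a direction $\Xi$ is therefore at least

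$$
c_R\sum_{n_0\le k<m}\mathbb I\{|\eta_k|\le R\}\,\mathbb I\{|X_k|\le R\}\,|\Xi X_k|^2
$$

for every $R$. Replacing the first indicator by its conditional mean costs $O_P(\sqrt m)\|\Xi\|^2$, and this mean exceeds $1/2$ for large $R$. By Lemma A.4(i) and (iii), we can then choose $R$ and $\lambda>0$ so that the second derivative is at least $\lambda m\|\Xi\|^2$ with probability as close to one as we wish. Convexity gives

$$
\widetilde\Theta_m-\Theta_*=O_P(m^{-1/2}). \tag{C.1}
$$

**Step 3: the drift.** Since $Q_N\in\mathcal Q_N$, the definition of $\widetilde Q_N$ and (C.1) give

$$
\|\widehat B^{-1}(e^{-\widetilde Q_N\Delta}-F)\|\le2\|\widehat B^{-1}(\widetilde F-F)\|=O_P(N^{-1/2}).
$$

By Step 1, we may replace $\widehat B$ with $B$. Lemma A.1(iv), which holds throughout $\mathcal Q_N$, then yields $\|\widetilde Q_N-Q_N\|_N=O_P(1)$. Lemma A.1(iii) concludes the proof. ∎

### C.2. Proof of Theorem 3.3(ii)

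We work under $P_Q$ and keep the notation of Appendix C.1. Let $g$ be the conditional density of $\eta_k$ given $G$. Then

$$
\ell_g(\eta_k)=G^{-\top}\ell_N(\zeta_k),\qquad J(g)=G^{-\top}J_NG^{-1}. \tag{C.2}
$$

Note that $n\ge1/\Delta$, that $n/N\to0$, and that $w^{-C}\Delta^{1/2}\to0$ for every $C$. The function $\widehat\phi$ is known at time $n\Delta$. It is bounded by $w^{-C}$, together with its first two derivatives.

**Step 1: the score.** We show that

$$
\int|\widehat\phi-\ell_g|^2g=o_P(1). \tag{C.3}
$$

Let $g_w$ be the convolution of $g$ with the kernel, and put $\phi_w=-\nabla g_w/(g_w+w)$. By (C.1), replacing the residuals with the $\eta_k$ changes $\widehat g$ and $\nabla\widehat g$ uniformly by $O_P(w^{-C}n^{-1/2})$. After this replacement, they have conditional means $g_w$ and $\nabla g_w$, and pointwise variances at most $w^{-C}/n$. Hence

$$
\int|\widehat\phi-\phi_w|^2g=O_P(w^{-C}/n)=o_P(1).
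$$

It remains to prove that $\int|\phi_w-\ell_g|^2g\to0$, uniformly over bounded $(G,G^{-1},a)$. By Lemma A.2, it suffices to consider sequences along which $g$ converges to a density $g_\infty$ in the senses stated there.

Since $\sup|g_w-g|\le Cw^2\le w$, we have $g\le g_w+w$. Convolution does not increase Fisher information, so

$$
\int|\phi_w|^2g\le\int\frac{|\nabla g_w|^2}{g_w}\le\mathrm{tr}\,J(g)\to\mathrm{tr}\,J(g_\infty).
$$

On $\{g_\infty>0\}$, the functions $\phi_w\sqrt g$ converge pointwise to $\ell_{g_\infty}\sqrt{g_\infty}$. The squared norm of this limit over that set is already $\mathrm{tr}\,J(g_\infty)$. The convergence therefore holds in $L^2(\mathbb R^d)$. As $\ell_g\sqrt g$ has the same $L^2$ limit, (C.3) follows.

By (C.3) and integration by parts,

$$
\int(\nabla\widehat\phi)\,g=\int\widehat\phi\,\ell_g^\top g=J(g)+o_P(1).
$$

By (C.1) and a variance bound, $\widehat J$ differs from $\int\widehat\phi\widehat\phi^\top g$ by $O_P(w^{-C}N^{-1/2})$. Thus $\widehat J=J(g)+o_P(1)$ as well.

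**Step 2: the one-step expansion.** Put $\Xi=\widetilde\Theta_N-\Theta_*=O_P(N^{-1/2})$, so that $\widehat\eta_k=\eta_k-\Xi X_k$. Taylor's formula gives

$$
\mathrm{av}\big[\widehat\phi(\widehat\eta_k)(Y_k-\overline Y)^\top\big]=\mathrm{av}\big[\widehat\phi(\eta_k)(Y_k-\overline Y)^\top\big]-\mathrm{av}\big[\nabla\widehat\phi(\eta_k)\,\Xi X_k(Y_k-\overline Y)^\top\big]+\mathcal R .
$$

By Lemma A.4(i), $\mathrm{av}|X_k|^3=O_P(\sqrt T)$ and $\mathrm{av}|X_k|^4=O_P(T)$. Hence

$$
\mathcal R=O_P(w^{-C}\sqrt T/N)=O_P(w^{-C}\Delta^{1/2}N^{-1/2})=o_P(N^{-1/2}).
$$

In the second term, replace $\nabla\widehat\phi(\eta_k)$ with its conditional mean. After factoring out the entries of $\Xi$ and $\overline Y$, the error consists of martingales with predictable variation $O_P(w^{-C}T/N)=o_P(1)$. The centring removes the intercept column of $\Xi$. The second term is therefore

$$
J(g)\,\widehat B^{-1}(\widetilde F-F)\,\widehat\Gamma+o_P(N^{-1/2}).
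$$

In the first term, we may subtract the constant $\int\widehat\phi\,g$ from $\widehat\phi$. The variables $\widehat\phi(\eta_k)-\int\widehat\phi\,g-\ell_g(\eta_k)$ are martingale differences, and their common conditional variance is $o_P(1)$ by (C.3). Since $\overline Y\to\mu$, the first term is

$$
\mathrm{av}\big[\ell_g(\eta_k)(Y_k-\mu)^\top\big]+o_P(N^{-1/2}).
$$

Insert both expansions into Definition 2.3. The terms in $\widetilde F-F$ cancel up to $o_P(N^{-1/2})$. Using (C.2) and $n/N\to0$, we obtain

$$
\sqrt N\,B^{-1}(\widehat F-F)=J_N^{-1}S_N\Gamma^{-1}+o_P(1). \tag{C.4}
$$

**Step 3: projection onto the model.** Equip matrices with the inner product $\langle A,A'\rangle=\mathrm{tr}(\Gamma A^\top J_NA')$. We have $G^\top\widehat JG=J_N+o_P(1)$ and $\widehat\Gamma\to\Gamma$. By (C.4) and Lemma A.1(iv), $\sqrt N$ times the criterion at $Q'=Q+H$ equals, up to a uniform factor $1+o_P(1)$, the norm of

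$$
J_N^{-1}S_N\Gamma^{-1}+D(H)+O(\Delta^{1/2}\|D(H)\|)+o_P(1).
$$

Comparison with $H=0$ shows that $D(\widehat Q_N-Q)=O_P(1)$.

The orthogonal projection of $-J_N^{-1}S_N\Gamma^{-1}$ onto $D(\mathcal Q)$ is $D(R_NZ_N)$, by the definition of $Z_N$. By Lemma A.1(i), $Q+R_NZ_N$ lies in $\mathcal Q_N$ with probability tending to one. Comparison with this point and Pythagoras' theorem give

$$
R_N^{-1}(\widehat Q_N-Q)=Z_N+o_P(1).
$$

Finally, $M(\widehat Q_N)-M(Q)=o_P(1)$. The ratio of the estimated quadratic form to $I_N$ therefore tends to one uniformly on $\mathcal Q\setminus\{0\}$, and so does $\widehat\sigma_N/\sigma_N$. The statement for local sequences follows from part (i) and Le Cam's third lemma. ∎

## Appendix D. Proof of the evacuation formula

If the weights could be chosen afresh at each step, different route systems would give different monomials, and Proposition 4.2 would be immediate. The same matrix $Q$ is used at every step, so we have to exclude cancellations. We do this with a Hall-type lemma for modules. Its induction is modelled on the Halmos–Vaughan proof of the marriage theorem [13].

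### D.1. A Hall-type lemma

For a field $K$, write $\mathcal O=K[[z]]$. If $\mathcal M$ is a quotient of $\mathcal O^I$ and $U\subseteq I$, let $\mathcal M[U]$ be the submodule generated by the images of $e_u$, $u\in U$. All dimensions are taken over $K$.

**Lemma D.1.** *Let $I$ be finite and $U\subseteq I$. Let $K=K_0(p_u,q_u:u\in U)$ be a field of rational functions over a field $K_0$. Let $\mathcal M$ be the quotient of $\mathcal O^I$ by:*

- *the relations $\varrho_u=p_ue_u-z(q_ue_u+f_u)$ for $u\in U$, where $f_u\in K_0[[z]]^I$;*
- *further relations in $K_0[[z]]^I$, whose coordinates in $U$ are divisible by $z$.*

*Suppose that $\mathcal M$ is finite-dimensional and that $\dim\mathcal M[U']\ge|U'|$ for all $U'\subseteq U$. Then the $e_u$, $u\in U$, are linearly independent over $K$ in $\mathcal M$.*

*Proof.* We use induction on $|U|$, the empty case being trivial. When we pass to a subset of $U$, the unused variables are adjoined to $K_0$ and the unused $\varrho_u$ become further relations.

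**Case 1: some non-empty proper subset $U'$ has $\dim\mathcal M[U']=|U'|$.** By induction, the $e_u$ with $u\in U'$ are independent. The module $\mathcal M/\mathcal M[U']$ is obtained by deleting the coordinates in $U'$, and it has the stated form for $U\setminus U'$. It satisfies the dimension condition, because

$$
\dim\mathcal M[U'\cup U'']-|U'|\ge|U''|\qquad\text{for }U''\subseteq U\setminus U'.
$$

By induction, the remaining $e_u$ are independent modulo $\mathcal M[U']$. The claim follows.

**Case 2: every non-empty proper subset has $\dim\mathcal M[U']\ge|U'|+1$.** Fix $u\in U$. We shall specialise $p_u$ to zero without changing the dimension of the module.

The *order* of an element $x$ is the least $s$ with $z^sx=0$, and it equals $\dim\mathcal Ox$. Let $s\ge1$ be the order of $e_u$ in $\mathcal M$, and choose $s'\ge1$ with $z^{s'}\mathcal M=0$.

Let $\mathcal M'$ be the quotient of $\mathcal O^I$ by all the given relations except $\varrho_u$, together with $z^se_u$ and all $z^{s'}e_v$, $v\in I$. It is finite-dimensional, it is defined over $K_1=K_0(p_v,q_v:v\ne u)$, and $\mathcal M=\mathcal M'/\mathcal O\varrho_u$. Put

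$$
\varrho_u^0=-z(q_ue_u+f_u),\qquad\mathcal M^0=\mathcal M'/\mathcal O\varrho_u^0 .
$$

Consider any quotient of $\mathcal M'$ defined over $K_1$, and let $a$ and $b$ be the orders of $e_u$ and $zf_u$ in it. Since $1,p_u,q_u$ are linearly independent over $K_1$,

$$
\mathrm{ord}\,\varrho_u=\max(a,b),\qquad\mathrm{ord}\,\varrho_u^0=\max(a-1,b). \tag{D.1}
$$

In $\mathcal M'$ itself, $a=s$. If we had $b<s$, then $z^{s-1}\varrho_u=p_uz^{s-1}e_u$ in $\mathcal M'$. This would give $z^{s-1}e_u=0$ in $\mathcal M$, contrary to the choice of $s$. So $b\ge a$, the two orders in (D.1) agree, and

$$
\dim\mathcal M^0=\dim\mathcal M .
$$

Let $U'\subseteq U\setminus\{u\}$ be non-empty. Applying (D.1) in $\mathcal M'/\mathcal M'[U']$ gives

$$
\dim(\mathcal M^0/\mathcal M^0[U'])\le\dim(\mathcal M/\mathcal M[U'])+1 .
$$

Hence $\dim\mathcal M^0[U']\ge\dim\mathcal M[U']-1\ge|U'|$. The module $\mathcal M^0$ has the stated form for $U\setminus\{u\}$. By induction, the $e_v$ with $v\in U\setminus\{u\}$ are independent in it.

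Every relation of $\mathcal M^0$ has its $u$-th coordinate divisible by $z$. No $K$-linear dependence among the $e_v$ in $\mathcal M^0$ can therefore involve $e_u$. Thus all the $e_v$, $v\in U$, are independent in $\mathcal M^0$.

Finally, consider the $K$-span in $\mathcal M'$ of the vectors $z^i\varrho_u$, $i\ge0$, and $e_v$, $v\in U$. In a basis defined over $K_1$, their coordinates are polynomials in $p_u$. At $p_u=0$, the span has dimension

$$
\dim\mathcal O\varrho_u^0+|U|=\dim\mathcal O\varrho_u+|U| .
$$

Specialisation cannot increase a rank, so the span has at least this dimension when $p_u$ is an indeterminate. This says that the $e_v$ are independent in $\mathcal M'/\mathcal O\varrho_u=\mathcal M$. ∎

### D.2. Proof of Proposition 4.2

Fix integers $k_1,\dots,k_d\ge0$. Let $\mathcal C$ be the matrix with rows indexed by the nodes $u$, columns indexed by the pairs $(l,m)$ with $0\le m<k_l$, and entries $(Q^m)_{ul}$. Call a route $(v_0,\dots,v_m)$ *timely* if $m<k_{v_m}$.

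We treat the free entries of $Q$ as algebraically independent. We show that the rank of the rows of $\mathcal C$ indexed by $U$ equals the largest number of compatible timely routes starting in $U$.

**Step 1: the upper bound.** The entry $(Q^m)_{ul}$ is the weighted sum over paths from $(u,0)$ to $(l,m)$ in the acyclic time-expanded graph. By the Lindström–Gessel–Viennot lemma [17], a minor of such a path matrix is a signed sum over systems of vertex-disjoint paths. A non-zero minor therefore gives as many compatible timely routes as it has rows.

**Step 2: the module.** For the lower bound we may shrink $U$, and suppose that compatible timely routes start from every node of $U$. Let $\Lambda\subseteq\mathcal O^d$ be generated by the rows of

$$
\mathcal P=\mathrm{diag}(z^{k_1},\dots,z^{k_d})\,(I-zQ),
$$

and put $\mathcal M=\mathcal O^d/\Lambda$. This module has dimension $\sum_lk_l$.

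For a constant row vector $y$, we have $y\,\mathcal C=0$ exactly when the $l$-th coordinate of $y(I-zQ)^{-1}$ is divisible by $z^{k_l}$ for every $l$. This holds exactly when $y\in\Lambda$. We must therefore show that the $e_u$, $u\in U$, are independent in $\mathcal M$.

**Step 3: the dimension condition.** We use the potential cuts of dynamic flow theory [7, 14]. Let $U'\subseteq U$. By the Smith normal form, $\dim(\mathcal M/\mathcal M[U'])$ is the least $z$-adic valuation of a maximal minor of $\mathcal P$ with the columns in $U'$ removed.

Call a pair $(u,v)$ *allowed* if $u=v$ or $a_{uv}=1$. These are the non-zero entries of $\mathcal P$, and they have valuation $k_u+\mathbb I\{u\ne v\}$. Distinct terms in the expansion of a minor use distinct sets of off-diagonal entries, so their leading coefficients cannot cancel. The least valuation is thus the minimum weight of a matching of the columns outside $U'$ to distinct rows.

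We apply duality for the assignment problem. It gives integers $n_u\ge k_u$ for all $u$, and integers $\pi_v$ for $v\notin U'$, such that

$$
\pi_v\le n_u+\mathbb I\{u\ne v\}\quad\text{for all allowed }(u,v), \tag{D.2}
$$

$$
\dim(\mathcal M/\mathcal M[U'])=\sum_{v\notin U'}\pi_v-\sum_u(n_u-k_u).
$$

By optimality, each $\pi_v$ equals one of its upper bounds and is non-negative. Put $\pi_v=0$ on $U'$, so that (D.2) holds for every $v$. Then

$$
\dim\mathcal M[U']=\sum_v(n_v-\pi_v).
$$

This is the cardinality of the set $\mathcal S=\{(v,t):\pi_v\le t<n_v\}$.

Every timely route starting in $U'$ meets $\mathcal S$. To see this, suppose that $(v_0,\dots,v_m)$ avoids it. We have $\pi_{v_0}=0$. Whenever $\pi_{v_t}\le t$, avoidance forces $n_{v_t}\le t$, and for $t<m$ the inequality (D.2) then gives $\pi_{v_{t+1}}\le t+1$. By induction, $m\ge n_{v_m}\ge k_{v_m}$, so the route is not timely.

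Compatible routes meet $\mathcal S$ at distinct points. Hence $\dim\mathcal M[U']\ge|U'|$.

**Step 4: independence.** Put $U_0=\{u\in U:k_u=0\}$. For $u\in U_0$, write the free entries of row $u$ as $Q_{uv}=Q'_{uv}/p_u$, with independent indeterminates $p_u$ and $Q'_{uv}$. The free entries of $Q$ remain algebraically independent, so all ranks and dimensions are unchanged.

After multiplication by $p_u$, row $u$ of $\mathcal P$ has the form $\varrho_u$ with $q_u=Q'_{uu}$. In the rows outside $U_0$, the coordinates in $U_0$ are divisible by $z$. By Step 3 and Lemma D.1, the $e_u$ with $u\in U_0$ are independent in $\mathcal M$.

For $u\in U\setminus U_0$, the whole of column $u$ of $\mathcal P$ is divisible by $z$. No constant vector in $\Lambda$ involves such an $e_u$. All the $e_u$, $u\in U$, are therefore independent, and the rank identity is proved.

**Step 5: conclusion.** By the Cayley–Hamilton theorem, replacing $k_l$ with $\min(k_l,d)$ leaves the column space of $\mathcal C$ unchanged. By the rank identity, it also leaves the maximal number of routes unchanged. Only finitely many choices of $(k_l)$ and $U$ therefore matter.

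For each choice, select a non-zero minor of maximal size. The product of these minors is a non-zero polynomial, and the rank identity holds for every real $Q$ outside its zero set.

Now take $k_l=\#\{m\ge0:m+h_l\le r\}$. The column space of $\mathcal C$ is then $V_r$, and the timely routes are those with exit time at most $r$. This proves the proposition. ∎
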